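# HINDSIGHT: A SHARP THRESHOLD FOR FALSE-ALARM CONTROL AT EVERY OUTPUT LENGTH UNDER FINITE STOPPING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming monitor should interrupt at most a fraction $\alpha$ of faithful outputs of each length. Ville's inequality controls only the average over lengths, because the length depends on the text being scored. We determine when control at every length is possible for generators with *stopping memory* $m\ge2$, meaning that stop signals $m$ or more checkpoints ahead are independent of the past. Suppose that the hazard of the length distribution lies in $[\eta_-,\eta]\subset(0,1)$. If $m\eta<1$, finitely many calibration episodes give a guarantee at all lengths, including unseen ones, under arbitrary dependence among scores. The guarantee is asymptotically free when the law of each prefix given the length converges as the length grows: our procedure then recovers any given monitor whose worst-length rate is below $\alpha$. If $m\eta\ge1$, every monitor with this guarantee has power at most $\alpha$, even when calibrated on arbitrarily many episodes of i.i.d. uniform scores independent of length. Both results rest on an inequality for how far the final length can reweight a prefix. Its constant is exact for every memory and every length distribution of full support.

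## 1 INTRODUCTION

A hallucination monitor reads detector scores as an output streams and may interrupt it. A tuned threshold interrupts long faithful outputs more often than short ones. SeqGuard (Anonymous, 2026) addresses this by multiplying bets and stopping when wealth reaches $1/\alpha$. Its stated goal is error control at every length, and its evidence is a plot of the false-alarm rate within length bins.

That plot measures $\mathbb P(\text{interrupt}\mid T=t)$, where $T$ is the length the output would reach uninterrupted. The supporting theorem bounds $\mathbb P(\text{interrupt})$. A horizon-free bound on the second quantity controls the first when length is independent of the scores. But a model decides when to stop from what it has written. If faithful outputs with suspicious openings tend to run long, nearly every output of some length can be interrupted while the overall rate stays below $\alpha$.

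Calibrating each length separately does not fix this, since the monitor acts before it knows the length. An interruption at the third sentence must be safe for every length the output might reach, and all but finitely many of those are missing from the calibration data. We show that this is achievable exactly when the generator's stopping decisions forget the past fast enough relative to the rate at which outputs end.

**Contributions.** **(1)** For every stopping memory and every length law of full support, we compute the largest factor by which the final length can raise the probability of a prefix event (Theorem 1). When it is bounded, we obtain a Ville rule and a conformal rule that are valid at every length (Theorem 2). **(2)** For finite memory $m\ge2$ and hazards in $[\eta_-,\eta]$, we prove an all-or-nothing law (Corollary 1). Below $m\eta=1$, any monitor with worst-length rate below $\alpha$ can be certified from data, provided the generator's length-conditional prefix laws converge. From $m\eta=1$ on, validity over the class rules out nontrivial power even for i.i.d. scores. **(3)** For geometric lengths, a fixed calibration size and a sufficiently strong i.i.d. signal, validity at all lengths up to $H$ costs a delay of order $1$, $\log H$ or $H$ below, at or above the threshold (Corollary 2).

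## 2 RELATED WORK

**Monitoring with guarantees.** SeqGuard, E-valuator (Sadhuka et al., 2025) and the monitors studied by Schirmer et al. (2026) target error rates averaged over lengths. Kuang & Xia (2026) handle the reuse of a finite reference set, and Ramdas (2026) bounds false alarms before a data-dependent horizon. These guarantees do not condition on the realized horizon. Conditional inference after a sequential trial does (Strickland & Casella, 2003), but there the stopping rule is known and the analysis follows the stop.

**Conditional conformal prediction.** Validity given an observed discrete group is attainable, while validity given a continuous feature essentially is not (Vovk, 2012; Barber et al., 2021). Our group is discrete but is revealed after the decision. The lower bound borrows their idea of planting a subpopulation too rare to appear in the sample. The additional difficulty is to plant it with bounded memory and a prescribed length law.

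**Conditioning on survival.** The Lovász local lemma bounds probabilities conditional on avoiding rare local events (Haeupler et al., 2011), and Shearer (1985) found its exact range. Our extremal generator adapts Shearer's measure on the line (see Mathieu & Temmel, 2012), whose critical point corresponds to hazard $1/m$. Our recursion uses a first-occurrence decomposition familiar from pattern avoidance (Guibas & Odlyzko, 1981; Rosenfeld, 2020). The local lemma assumes bounds on the unconditional probabilities of stop signals, which are unobservable after an output ends. We use the length law instead and compare against surviving episodes. For killed Markov chains, bounded survival ratios and Doeblin-type arguments underlie convergence to quasi-stationarity (Champagnat & Villemonais, 2016), and regeneration that is faster than killing is a known sufficient condition (Ferrari & Marić, 2007). Our Theorem 3 adapts Doeblin's subtraction argument to signed weights without a Markov property.

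## 3 METHOD

### 3.1 SETTING

A *generator* is the law, on faithful outputs, of a sequence $(X_u,B_u)_{u\ge1}$. Here $X_u$ is the score at checkpoint $u$ and $B_u\in\{0,1\}$ is a stop signal. The length is $T=\min\{t:B_t=1\}$, and an *episode* is $(T,X_1,\dots,X_T)$. Variables after $T$ are never observed. They can be pictured as the result of ignoring the end token. Put $\mathcal F_u=\sigma(X_i,B_i:i\le u)$ and

$$\pi_t=\mathbb P(T=t),\qquad G_t=\mathbb P(T>t),\qquad \eta_t=\frac{\pi_t}{G_{t-1}},\qquad o_t=\frac{\pi_t}{G_t}=\frac{\eta_t}{1-\eta_t}.$$

Thus $\eta_t$ is the hazard of ending at $t$. Throughout, $T$ is finite and every $\pi_t$ is positive.

A *monitor* is a time $\tau$ such that $\{\tau\le u\}$ is determined by $X_{1:u}$, private randomness and $n$ independent calibration episodes from the same generator. It interrupts if $\tau<T$. It is *valid at every length* if

$$\mathrm{FAR}(t):=\mathbb P(\tau<T\mid T=t)\le\alpha\qquad\text{for all }t.$$

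**Assumption 1 (Stopping memory $m$).** *For every $u$, the signals $(B_s)_{s\ge u+m}$ are jointly independent of $\mathcal F_u$.*

This holds if the text is driven by independent innovations and each stop signal depends on the last $m$ of them. The scores may depend on the whole past, and nothing need be stationary. The case $m=\infty$ imposes no restriction.

We write $\mathcal G(m,\eta_-,\eta)$ for the generators with memory $m$ and all hazards in $[\eta_-,\eta]\subset(0,1)$. A generator is *calibrated* if each $X_u$ is uniform on $[0,1]$ and independent of $\mathcal F_{u-1}$. This is the ideal case of SeqGuard's assumption on its p-values. It is *benign* if, in addition, its stop signals are independent of each other and of all scores.

### 3.2 WHAT THE LENGTH REVEALS ABOUT A PREFIX

For $u<t$, define $K(u,t)$ by backward recursion in $u$:

$$K(u,t)=\begin{cases}G_u/\pi_t,& t-u<m,\\[2pt] 1+\displaystyle\sum_{i=u+1}^{u+m-1}o_i\,K(i,t),& t-u\ge m.\end{cases}\tag{1}$$

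Set $K_u=\sup_{t>u}K(u,t)$. These numbers depend only on $m$ and the length law.

**Theorem 1 (Hindsight inequality).** *Under Assumption 1, for all $u<t$ and $A\in\mathcal F_u$,*

$$\mathbb P(A\mid T=t)\le K(u,t)\,\mathbb P(A\mid T>u).$$

*For every $m$, $\pi$, $u$ and $t$ the constant is the smallest possible, even for calibrated generators and events depending only on $X_u$.*

The probability on the right concerns episodes still running at checkpoint $u$, which calibration data can measure. Recursion (1) counts descendants in a branching process where checkpoint $u$ has on average $o_i$ children at each of the next $m-1$ checkpoints $i$. With constant hazard the mean number of children is $(m-1)\eta/(1-\eta)$, which is below one exactly when $m\eta<1$.

**Proposition 1 (Growth of $K$).** *Let $2\le m<\infty$ and $\rho=1-\eta$, and let $\lambda>0$ solve $(\eta/\rho)\sum_{k=1}^{m-1}\lambda^{-k}=1$. Then $\lambda-1$ has the sign of $m\eta-1$.*

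*(a) If $\eta_s\le\eta<1/m$ for all $s>u$, then with $\Gamma=\rho/(1-m\eta)$,*

$$K(u,t)\le\Gamma+(\rho\lambda)^{-m}\lambda^{t-u}/\eta_t .$$

*If also $\eta_t\ge\eta_-$, then $K(u,t)\le\bar K:=\max\{\Gamma,e/\eta_-\}$.*

*(b) If $\eta_s\ge\eta\ge1/m$ for all $s>u$, then $K(u,t)\ge\max\{(t-u)/m,\ \lambda^{t-u-m}\}$. If all hazards equal $1/m$, then also $K(u,t)\le C_m(t-u)$.*

*(c) For any length law, $K_u$ is finite for every $u$ or for none.*

Suppose that $\eta_t\to\eta_\infty$ and $\log\eta_t=o(t)$. Then $K_u$ is finite if $m\eta_\infty<1$ and infinite if $m\eta_\infty>1$. Heavy tails are therefore favorable. Discretized log-normal lengths give finite $K_u$ for every finite memory, while Poisson lengths give $K_u=\infty$ already at $m=2$.

### 3.3 TWO MONITORS THAT ARE VALID AT EVERY LENGTH

**Theorem 2 (Length-conditional control).** *Let Assumption 1 hold. Each of the following monitors is valid at every length, and remains so if $K$ is replaced by an upper bound.*

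*(a) Let $W_u\ge0$ be a function of $X_{1:u}$ such that $(W_u)$ or $(W_{u\wedge T})$ is a test supermartingale. Interrupt when*

$$W_u\ge\frac{K_u}{\alpha\,G_u}.$$

*(b) Let $V_u$ be any fixed statistic of $X_{1:u}$, and let $a_u\ge0$ satisfy $\sum_{u<t}a_uK(u,t)\le\alpha$ for all $t$. With superscript $j$ indexing calibration episodes, interrupt when*

$$p_u:=\frac{1+\#\{j:T^j>u,\ V_u^j\ge V_u\}}{1+\#\{j:T^j>u\}}\le a_u .$$

Rule (a) is SeqGuard with a moving threshold. For illustration, $m=2$ and constant hazard $0.2$ give $K_u=5$, and $K(u,t)$ falls to $4/3$ as $t-u$ grows. The other factor $1/G_u$ stays below $1/\delta$ throughout all but a fraction $\delta$ of faithful episodes. Rule (b) needs no assumption on the scores, so $V_u$ may be the wealth of marginally calibrated bets.

### 3.4 CERTIFYING AN EXISTING MONITOR

Theorem 2 always pays the worst-case factor. To avoid this we need to extrapolate a measured false-alarm curve to unobserved lengths. Below the threshold, a curve that has been flat for long enough must stay flat.

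**Theorem 3 (Rigidity).** *Let $m\ge2$ and $m\eta<1$. There are explicit constants $C,c>0$, depending only on $(m,\eta_-,\eta)$, such that the following holds for every generator in $\mathcal G(m,\eta_-,\eta)$. Let $A\in\mathcal F_v$, $L>v$ and $a\in[0,1]$. Suppose that $\mathbb P(A\mid T>L)$ and all $\mathbb P(A\mid T=i)$ with $v<i\le L$ lie within $\delta$ of $a$. Then*

$$\sup_{t>L}\,\big|\mathbb P(A\mid T=t)-a\big|\le C\big(\delta+e^{-c(L-v)}\big).$$

This gives an audit for any fixed deterministic monitor $\tau_0$. Take $n\ge1/\alpha$ fresh episodes and $v=\lceil\sqrt{\log n}\rceil$. Use the cells $\{T=1\},\dots,\{T=2v\}$ and $\{T>2v\}$.

1. For each $u\le v$ and each cell, form a confidence interval for $\mathbb P(\tau_0\le u,\ \tau_0<T\mid\text{cell})$. Center it at the empirical frequency, give it half-width $\sqrt{\log(2nv(2v+1))/(2N)}$, where $N$ is the cell count, and clip it to $[0,1]$. An empty cell gets $[0,1]$.
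2. Let $[a-\delta,a+\delta]$ be the convex hull of the intervals for the cells with $T>v$. Accept $u$ if all its upper endpoints, and also $a+C(\delta+e^{-cv})$, are at most $\alpha-1/n$.
3. Let $\hat u$ be the largest accepted $u$, or $0$ if there is none. Run $\tau_0$ through checkpoint $\hat u$ and never interrupt afterwards.

**Theorem 4 (Certification).** *Let $m\ge2$ and $m\eta<1$, and let the generator belong to $\mathcal G(m,\eta_-,\eta)$.*

*(a) The audited monitor is valid at every length. With probability at least $1-1/n$, this also holds conditionally on the calibration episodes.*

*(b) Suppose the generator* settles*: $\mathbb P(A\mid T=t)$ converges as $t\to\infty$ for each event $A$ depending on finitely many scores. If $\tau_0$ has $\sup_t\mathrm{FAR}(t)<\alpha$, then $\hat u\to\infty$ in probability. Hence on any fixed stream, the audited monitor agrees with $\tau_0$ with probability tending to one.*

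Benign generators settle. So do finite time-homogeneous hidden Markov generators with a primitive killed transition matrix, by the Perron–Frobenius theorem. Validity does not require settling.

## 4 RESULTS

### 4.1 POWER: NONE AT OR ABOVE THE THRESHOLD

**Theorem 5 (Impossibility).** *Fix $2\le m\le\infty$, a length law $\pi$ and $u<t$. Consider a monitor with $n$ calibration episodes that has $\mathrm{FAR}(t)\le\alpha$ for every calibrated generator with memory $m$ and length law $\pi$. Let $\varphi(x)$ be the probability that $\tau\le u$ on the prefix $x\in[0,1]^u$, when calibration data come from the benign generator with law $\pi$. For every box $S=S_1\times\dots\times S_u$ of positive volume,*

$$\frac1{|S|}\int_S\varphi\ \le\ \alpha+\frac{\alpha}{\sigma K(u,t)}+2n\sigma
\qquad\text{whenever }\ 0<\sigma\le|S|\prod_{i\le u}\min\{\eta_i,\tfrac12\}.\tag{2}$$

*In particular, if $K_u=\infty$ and the monitor is valid at every length for these generators, then $\varphi\le\alpha$ almost everywhere.*

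Together with Theorem 2(a), this makes $K_u<\infty$ necessary and sufficient for nontrivial monitoring of calibrated generators, for every length law. Without a memory assumption, $K(u,t)=G_u/\pi_t$ is always unbounded. Whenever $K_u=\infty$, any fixed deterministic rule that fires by checkpoint $u$ with positive probability has worst-case length-conditional rate $1$. This includes SeqGuard with perfect p-values, although its average rate is at most $\alpha$.

**Corollary 1 (All or nothing).** *Let $2\le m<\infty$, and require validity at every length throughout $\mathcal G(m,\eta_-,\eta)$. Let calibration data come from any benign generator in this class.*

- *If $m\eta<1$, every deterministic monitor whose probability of ever firing on i.i.d. uniform scores is below $\alpha$ is recovered as $n\to\infty$, in the sense of Theorem 4(b).*
- *If $m\eta\ge1$, then for every $n$, every valid monitor fires with probability at most $\alpha$ on any score process whose prefixes have densities.*

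### 4.2 DELAY: THE COST OF A FINITE RANGE OF LENGTHS

An operator might ask for validity only up to length $H$. Fix $n$, $\alpha\le1/8$, $2\le m<\infty$ and geometric lengths with hazard $\eta$. Let hallucinated scores be i.i.d. from the first checkpoint, with a density $q$ that is constant on each of finitely many intervals. Assume that $I=\int q\log q>\log\frac1{1-\eta}$.

Consider monitors with $\mathrm{FAR}(t)\le\alpha$ for all $t\le H$ and all calibrated generators with this memory and length law. Let $D(H)$ be the least $u$ such that one of them, calibrated on benign data, has $\tau\le u$ with probability at least $1/2$ on hallucinated scores.

**Corollary 2 (Three delay regimes).** *Under these conditions, as $H\to\infty$,*

$$D(H)=\begin{cases}\Theta(1),&m\eta<1,\\ \Theta(\log H),&m\eta=1,\\ \Theta(H),&m\eta>1.\end{cases}$$

### 4.3 FADING MEMORY

Theorem 2 does not need a hard cutoff on memory. Let $R$ be a positive integer random variable. A generator *forgets within $R$* if, for each $u$, the law of $(B_s)_{s>u}$ given $\mathcal F_u$ is a mixture with weights $\mathbb P(R=k)$, whose $k$th component gives $(B_s)_{s\ge u+k}$ its unconditional law.

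**Proposition 2.** *Suppose the generator forgets within $R$ and all hazards are at most $\eta=1-\rho$. Suppose also that $\mathbb E[R\rho^{-R}]<\infty$ and that $\tilde m=\mathbb E[R\rho^{-R}]/\mathbb E[\rho^{-R}]$ satisfies $\tilde m\eta<1$. Then the inequality of Theorem 1, and hence Theorem 2, holds with $K(u,t)$ replaced by $\rho/\big((1-\tilde m\eta)\eta_t\big)$.*

For example, take a stationary hidden Markov generator whose state is redrawn from its stationary law with probability $r$ at each step. Then $R$ is geometric and the condition reads $1-r<(1-\eta)^2$.

## 5 DISCUSSION AND LIMITATIONS

**Scope of the guarantee.** Memory and tail hazards are assumptions, and a finite sample cannot verify them. Theorem 5 shows that some assumption is needed. A prompt that affects both the opening scores and late stopping decisions violates finite memory, so the results should then be applied within classes of prompts. We have not tested the assumptions on a language model.

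**Scope of the converse.** The extremal generators use position-dependent stopping rules and randomness hidden from the monitor. Smaller classes can be easier.

**What is sharp.** The constant in Theorem 1, the threshold $m\eta=1$ and the three delay orders are sharp. We do not claim this for Proposition 2 or for the constants in Theorem 3, which deteriorate near the threshold. We do not know whether Theorem 4(b) needs the settling condition.

## 6 CONCLUSION

Validity at every length is a stronger requirement than anytime validity. For calibrated generators with finite stopping memory, a linear recursion in the length distribution decides whether it can be met. Over a range of hazards the boundary is $m\eta=1$. Below it, short calibration episodes can certify arbitrarily long outputs, and at or above it no finite sample can.

## A PROOFS

### A.1 PROOF OF THEOREM 1

**The inequality.** Fix $t$. For $k\le t$ let $H_k=\{B_k=\dots=B_{t-1}=0,\ B_t=1\}$, and for $k>t$ let $H_k$ be the whole space. These events increase with $k$, and $H_{u+m}$ is independent of $\mathcal F_u$. Put $z_u=\mathbb P(H_{u+m})$. Then

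$$\mathbb P(A,\,T=t)\le\mathbb P(A,\,T>u,\,H_{u+m})=\mathbb P(A\mid T>u)\,G_uz_u.$$

It remains to show that

$$G_uz_u\le K(u,t)\,\pi_t.\tag{3}$$

This is an equality if $t-u<m$. Otherwise, split $\{T>u\}\cap H_{u+m}$ by the first stop signal, which occurs at $t$ or in $(u,u+m)$:

$$G_uz_u=\pi_t+\sum_{i=u+1}^{u+m-1}\mathbb P(T=i,\,H_{u+m})\le\pi_t+\sum_{i=u+1}^{u+m-1}\pi_iz_i .$$

The inequality uses $H_{u+m}\subset H_{i+m}$ and independence from $\mathcal F_i$. Since $\pi_i=o_iG_i$, backward induction gives (3).

**Sharpness.** For $m=1$ we have $K=1$, which a benign generator attains. Let $m\ge2$. Give each checkpoint $s$ an independent packet $\xi_s$, containing a uniform score $X_s$ and independent auxiliary coins. Each $B_s$ below depends only on the last $m$ packets, so the generator is calibrated and has memory $m$.

**Lemma 1 (Amplifier).** *Suppose $B_1,\dots,B_u$ have been built in this way with hazards $\eta_1,\dots,\eta_u$. Let $Y$ be a bit determined by $\xi_u$, with $\mathbb P(Y=1\mid T>u)=\sigma\in(0,1)$. The later signals can be built from $Y$ and later auxiliary coins so that $T$ has law $\pi$ and*

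$$\mathbb P(Y=1\mid T=t)=\frac{\sigma K(u,t)}{\sigma K(u,t)+1-\sigma}.$$

*Proof.* Mark checkpoint $u$ if $Y=1$. Mark each $s\in(u,t]$ independently with probability $\eta_s$. Call $s$ *shielded* if one of the preceding $m-1$ checkpoints is marked. Provisionally, stop at $s\in(u,t)$ if it is marked and not shielded, and stop at $t$ if it is marked or shielded.

Given $T>u$ and $Y=0$, the first mark ends the episode, so it ends at $t$ with probability $\pi_t/G_u$.

Let $h_i$ be the probability of ending at $t$, given a mark at $i$ and survival past $i$. If $t-i<m$, all checkpoints through $t$ are shielded, so $h_i=1$. Otherwise condition on the next mark, which falls at $j$ with probability $\pi_j/G_i$. If $j<i+m$ the episode continues from a mark at $j$, and if $j\ge i+m$ it ends at $j$. Hence

$$h_i=\frac{\pi_t}{G_i}+\sum_{j=i+1}^{i+m-1}\frac{\pi_j}{G_i}\,h_j .$$

Thus $G_ih_i/\pi_t$ satisfies (1), and $h_u=K(u,t)\pi_t/G_u$. Bayes' rule gives the claimed probability.

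We now restore the length law. The provisional hazard at $s\in(u,t)$ is at most $\eta_s$, because a stop requires a mark. Add independent stops to raise it to $\eta_s$. The provisional hazard at $t$ is at least $\eta_t$. Thin that signal with an independent coin to lower it to $\eta_t$. After $t$, use independent signals with probabilities $\eta_s$. These changes intersect $\{T=t\}$ with an independent event, so the conditional probability is unchanged. □

Apply the lemma with $B_1,\dots,B_u$ independent auxiliary coins and $Y$ the indicator of $A=\{X_u\le\sigma\}$. The ratio $\mathbb P(A\mid T=t)/\mathbb P(A\mid T>u)$ tends to $K(u,t)$ as $\sigma\to0$. □

### A.2 PROOF OF PROPOSITION 1

Write $j=t-u$. The left side of the equation for $\lambda$ is decreasing and equals $(m-1)\eta/\rho$ at $\lambda=1$. This gives the sign of $\lambda-1$.

(a) For $j<m$ we have $K(u,t)\le\rho^{-(m-1)}/\eta_t\le e/\eta_t$, which implies both bounds. They propagate through (1), because $1+(m-1)(\eta/\rho)M\le M$ for $M\ge\Gamma$, with equality at $\Gamma$, and $\lambda^j$ solves the homogeneous recursion.

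(b) For $j<m$ we have $K\ge1$, which implies both lower bounds. The exponential bound propagates by the definition of $\lambda$. The linear bound propagates because $o_i\ge1/(m-1)$ and the average of $j-1,\dots,j-m+1$ is $j-m/2$. At hazard $1/m$, the same average shows that $K\le C_mj$ propagates for any $C_m\ge1$ that covers the values $j<m$.

(c) For $t\ge u+m$ we have $K(u,t)\ge o_{u+1}K(u+1,t)$. So finiteness of $K_u$ passes to all later indices, and (1) then passes it to all earlier ones. □

### A.3 PROOF OF THEOREM 2

(a) By Theorem 1, the definition of $\tau$ and optional stopping,

$$\mathrm{FAR}(t)=\sum_{u<t}\mathbb P(\tau=u\mid T=t)\le\sum_{u<t}\frac{K(u,t)}{G_u}\,\mathbb P(\tau=u<T)\le\alpha\sum_{u<t}\mathbb E[W_u;\ \tau=u<T]\le\alpha .$$

The same proof gives validity for $t\le H$ if $K_u$ only bounds $K(u,t)$ for those $t$.

(b) Given the calibration data, $\{p_u\le a_u\}$ belongs to $\mathcal F_u$. Apply Theorem 1 and average over the data to get

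$$\mathbb P(p_u\le a_u\mid T=t)\le K(u,t)\,\mathbb P(p_u\le a_u\mid T>u).$$

Given $T>u$ and the set of calibration indices with $T^j>u$, the statistics being ranked are i.i.d. The last probability is therefore at most $a_u$. Sum over $u<t$. □

### A.4 PROOF OF THEOREM 3

**Constants.** Let $\rho=1-\eta$ and $o=\eta/\rho$, so that $(m-1)o<1$. Choose $\varepsilon\in(0,1)$ with

$$\theta:=(m-1)\,\frac{(1+\varepsilon)o+\varepsilon}{1-\varepsilon}<1 .$$

Put $\gamma=(1-\varepsilon)(1-\theta)$, and choose an integer $\ell\ge m$ with $\theta^{\ell/m-1}\rho^{-m}\le(1-\gamma)\varepsilon$. Define $\mathcal F_v$-measurable weights

$$g_k=1+\frac{a-\mathbf 1_A}{(1-\gamma)^k},\qquad\text{so that}\qquad g_0\ge0,\quad g_{k+1}=\frac{g_k-\gamma}{1-\gamma}.$$

A *pair at $i$* consists of events $F\subset F'$ with $F\in\sigma(B_r:r\ge i)$ and $F'\in\sigma(B_r:r\ge i+m)$. Call a weight $g$ *almost positive at $i$* if every pair at $i$ satisfies

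$$\mathbb E[g;\ T\ge i,\ F]\ge-\varepsilon\,G_i\,\mathbb P(F').\tag{4}$$

The weight $g_0$ is almost positive at every $i$.

**Claim.** *Let $j=v+k\ell$. If $\delta(1-\gamma)^{-k}\le\varepsilon$ and $g_k$ is almost positive on $(j,L]$, then $g_{k+1}$ is almost positive on $(j+\ell,L]$.*

Write $g=g_k$. The hypothesis of the theorem gives

$$\mathbb E[g;\,T=i]\le(1+\varepsilon)\pi_i\quad(v<i\le L),\qquad \mathbb E[g;\,T>w]\ge(1-\varepsilon)G_w\quad(v\le w\le L).\tag{5}$$

Fix $s\in(j+\ell,L]$ and a pair $(F,F')$ at $s$. Let $J_r=\{B_r=\dots=B_{s-1}=0\}\cap F$ for $r\le s$, and $J_r=F'$ for $r>s$. These events increase with $r$. For $w<s$, the event $J_{w+m}$ depends only on signals from $w+m$ on, so it is independent of $\mathcal F_w$. Put

$$y_w=G_w\,\mathbb P(J_{w+m}),\qquad x=\mathbb E[g;\ T\ge s,\ F].$$

For $j\le w\le s-m$, use (5) and split by the first stop signal:

$$(1-\varepsilon)y_w\le\mathbb E[g;\ T>w,\ J_{w+m}]=x+\sum_{i=w+1}^{w+m-1}\mathbb E[g;\ T=i,\ J_{w+m}].$$

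Since $g$ is signed, we cannot simply enlarge $J_{w+m}$ as in Theorem 1. However, the events $\{B_i=1\}\cap(J_{i+m}\setminus J_{w+m})$ and $J_{i+m}$ form a pair at $i\in(j,L]$. By (4), independence and (5),

$$\mathbb E[g;\ T=i,\ J_{w+m}]\le\mathbb E[g;\,T=i]\,\mathbb P(J_{i+m})+\varepsilon y_i\le\big((1+\varepsilon)o+\varepsilon\big)y_i .$$

Therefore

$$y_w\le\frac{x}{1-\varepsilon}+\theta\max_{w<i<w+m}y_i .$$

Iterate this from $w=j$, each time moving to a maximizing index, until reaching an index $w^*\in(s-m,s)$. The number of steps satisfies $d\ge\max\{1,\ \ell/m-1\}$. At the last index, $y_{w^*}=G_{w^*}\mathbb P(F')\le\rho^{-m}G_s\mathbb P(F')$. By the choice of $\ell$,

$$y_j\le M x+(1-\gamma)\varepsilon\,G_s\,\mathbb P(F'),\qquad M=\frac{1+\theta+\dots+\theta^{d-1}}{1-\varepsilon}\in[1,1/\gamma].$$

Also $y_j\ge\mathbb P(T\ge s,\,F)$, because this event is contained in $\{T>j\}\cap J_{j+m}$. Dividing by $M$ gives

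$$x\ge\gamma\,\mathbb P(T\ge s,\,F)-(1-\gamma)\varepsilon\,G_s\,\mathbb P(F').$$

This is (4) for $g_{k+1}$ at $s$, which proves the claim.

**Conclusion.** Let $k\ge0$ be the first integer with $\delta(1-\gamma)^{-k}>\varepsilon$ or $v+(k+1)\ell\ge L$. By the claim, $g_k$ is almost positive at $L$, and

$$(1-\gamma)^k\le\max\big\{\delta/\varepsilon,\ (1-\gamma)^{(L-v)/\ell-1}\big\}.$$

For $t>L$, the events $H_L\subset H_{L+m}$ of Appendix A.1 form a pair at $L$. So (4), (3) and Proposition 1(a) give $\mathbb E[g_k\mid T=t]\ge-\varepsilon K(L,t)\ge-\bar K$. Equivalently,

$$\mathbb P(A\mid T=t)-a\le(1+\bar K)(1-\gamma)^k .$$

Replacing $(A,a)$ by $(A^c,1-a)$ gives the other side. We may take $C=(1+\bar K)/(\varepsilon(1-\gamma))$ and $c=\ell^{-1}\log\frac1{1-\gamma}$. □

### A.5 PROOF OF THEOREM 4

(a) Condition on which cell each calibration episode falls in. By Hoeffding's inequality and a union bound, all $v(2v+1)$ intervals cover with probability at least $1-1/n$. On that event, consider any accepted $u$. Its upper endpoints give $\mathrm{FAR}(t)\le\alpha-1/n$ for $t\le2v$. For $t>2v$, Theorem 3 with $A=\{\tau_0\le u\}\in\mathcal F_v$ and $L=2v$ gives the same bound. This proves the conditional statement. Averaging over the calibration data adds at most $1/n$.

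(b) Every cell has probability at least $\eta_-(1-\eta)^{2v}=n^{-o(1)}$, so the largest interval width tends to zero in probability. Fix $u$, and let $\alpha_0<\alpha$ be the worst-length rate of $\tau_0$. All the estimated probabilities are at most $\alpha_0$. Since the generator settles, those for the cells with $T>v$ converge uniformly to a common limit. Hence $\delta\to0$ in probability and $e^{-cv}\to0$, so $u$ is accepted with probability tending to one. As $u$ was arbitrary, $\hat u\to\infty$. □

### A.6 PROOF OF THEOREM 5

We build a bit $Y$ that depends only on $\xi_u$ but, among surviving episodes, forces the whole prefix into $S$.

Let $\varepsilon_s=\min\{\eta_s,1/2\}$. For $s\le u$, draw an auxiliary symbol $Z_s\in\{\mathsf a,\mathsf b,\mathsf c\}$, with $\mathsf a$ and $\mathsf b$ each of probability $\varepsilon_s$. Set $Y_0=1$ and $Y_s=\mathbf 1\{Z_s=\mathsf a,\ X_s\in S_s\}$. Signal a stop at $s$ when

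$$Y_{s-1}=0\text{ and }Z_s=\mathsf a,\qquad\text{or}\qquad Y_{s-1}=1\text{ and }Z_s=\mathsf b .$$

Each signal uses two consecutive packets. Given all scores and all earlier symbols, it has probability $\varepsilon_s$. The signals are therefore independent of each other and of the scores. Add independent stops to raise each hazard to $\eta_s$.

On $\{T>u\}$, the equality $Y_s=1$ forces $Y_{s-1}=1$. Thus $\{T>u,\ Y_u=1\}$ is the event that $Z_s=\mathsf a$ and $X_s\in S_s$ for all $s\le u$, and that no added stop occurs. Its probability given $T>u$ is $|S|\prod_s\varepsilon_s/(1-\varepsilon_s)\ge\sigma$. Thin $Y_u$ with an independent coin to get $Y$ with $\mathbb P(Y=1\mid T>u)=\sigma$. Given $T>u$ and $Y=1$, the prefix has the uniform law $U_S$ on $S$. Complete the generator by Lemma 1.

**The generator is hard to detect.** Given $T=s\le u$, the scores are i.i.d. uniform. Given $T>u$, the prefix is uniform, and we write its law as $\sigma U_S+(1-\sigma)U'$ according to the value of $Y$. Later signals depend on the prefix only through $Y$. So given $T=s>u$, the prefix has law $w_sU_S+(1-w_s)U'$, where $w_s=\mathbb P(Y=1\mid T=s)$, and later scores are independent uniforms. The total variation distance from a benign episode is thus at most

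$$\sum_{s>u}\pi_s|w_s-\sigma|\le2\sigma G_u\le2\sigma .$$

Let $\varphi'$ be the analogue of $\varphi$ with calibration data from the new generator. Then $|\varphi-\varphi'|\le2n\sigma$.

**Validity bounds the power.** At length $t$ we have $\alpha\ge\mathrm{FAR}(t)\ge w_t\int\varphi'\,dU_S$. Lemma 1 gives $1/w_t\le1+1/(\sigma K(u,t))$, and (2) follows.

If $K_u=\infty$, let $K(u,t)\to\infty$ along a subsequence and then let $\sigma\to0$. Every box average of $\varphi$ is at most $\alpha$. By Lebesgue differentiation, $\varphi\le\alpha$ almost everywhere. □

### A.7 PROOF OF COROLLARIES 1 AND 2

**Corollary 1.** A benign generator settles, and under it each $\mathrm{FAR}(t)$ is at most the probability of ever firing. So the first statement follows from Theorem 4.

For the second, keep the benign generator's hazards through time $L$ and set all later hazards to $\eta$. The new length law has hazards in $[\eta_-,\eta]$, and $K_u=\infty$ for all $u$ by Proposition 1(b) and (c). The law of the calibration sample changes by at most $nG_L$ in total variation. Theorem 5 therefore gives $\varphi\le\alpha+nG_L$ almost everywhere. Let $L\to\infty$, integrate against the density of the prefix, and let $u\to\infty$. □

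**Corollary 2.** For the upper bounds, use Theorem 2(a) with $W_u=\prod_{i\le u}q(X_i)$. On hallucinated scores,

$$u^{-1}\log(W_uG_u)\to I-\log\tfrac1{1-\eta}>0 .$$

By Proposition 1, $K(u,t)$ is uniformly bounded if $m\eta<1$, and is at most $C_mH$ for $t\le H$ if $m\eta=1$. This gives delays $O(1)$ and $O(\log H)$. The rule $\tau=H$ always gives $D(H)\le H$.

For the lower bounds, let $\kappa$ be the shortest length among the intervals defining $q$. The hallucinated prefix law is a mixture of uniform laws on boxes of volume at least $\kappa^u$. For $u<H$, apply (2) with $t=H$ and

$$\sigma=\min\Big\{\big(\kappa\min\{\eta,\tfrac12\}\big)^u,\ \frac1{16(n+1)}\Big\}.$$

If $\sigma K(u,H)\ge1$, the probability of firing by checkpoint $u$ is at most $2\alpha+1/8<1/2$. So power $1/2$ requires $K(u,H)<1/\sigma\le C_1^u$, with $C_1$ independent of $H$. By Proposition 1(b), this forces $u=\Omega(\log H)$ when $m\eta=1$ and $u=\Omega(H)$ when $m\eta>1$. □

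### A.8 PROOF OF PROPOSITION 2

Let $L=t-1$ and $\zeta_j=\mathbb P(B_{j+1}=\dots=B_L=0)$, with $\zeta_j=1$ for $j\ge L$. Choose $j\in\{0,\dots,L\}$ to maximize $G_j\zeta_j$, and call the maximum $y$. The hazard bound gives $G_i\zeta_{i+k}\le\rho^{-k}y$ for all $i\le L$ and $k\ge0$.

Split by the first stop signal and use forgetting:

$$\zeta_j\le G_L+\sum_{i\le j}\pi_i\,\mathbb E\,\zeta_{\max\{j,\,i+R-1\}}.$$

Subtract $(1-G_j)\zeta_j$ from both sides. With $l=j-i$ we have $\pi_i\le\eta\rho^{-l-1}G_j$, so

$$y\le G_L+y\,\mathbb E\sum_{l=0}^{R-2}\eta\rho^{-l-1}\big(\rho^{-(R-1-l)}-1\big)=G_L+y\Big(1-\mathbb E\big[\rho^{-R}(1-\eta R)\big]\Big).$$

Hence $y\le G_L/\big((1-\tilde m\eta)\,\mathbb E\rho^{-R}\big)$. For $A\in\mathcal F_u$, forgetting also gives

$$\mathbb P(A,\,T>L)\le\mathbb P(A\mid T>u)\,G_u\,\mathbb E\,\zeta_{u+R-1}\le\mathbb P(A\mid T>u)\,\frac{\rho\,G_L}{1-\tilde m\eta}.$$

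Finally, $\mathbb P(A\mid T=t)\le\mathbb P(A,\,T>L)/(\eta_tG_L)$. □
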